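# GLOBAL MINIMIZATION OF NOISY AND WEAKLY COUPLED NON-CONVEX PROBLEMS BY DISTRIBUTED PRICE COORDINATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subject of this paper is the distributed computation of *global* minimizers of separable non-convex problems with $m$ affine coupling constraints. Three hypotheses are made: every agent can solve its own subproblem globally, the linear costs carry independent Gaussian noise, and small violations of the coupling constraints can be corrected at quadratic cost. The local problems must be bounded but may be nonsmooth or mixed-integer. The complexity is then governed by one number $\tau$, the total coupling strength relative to the noise. With probability $1-p$, a randomized relative of ALADIN finds a feasible, globally $\epsilon$-optimal point in $O(m^2\log^2(K/\epsilon))$ communication rounds, where $K$ bounds the size and conditioning of the data. In each round, every agent solves $e^{O(\tau)}(\log(K/\epsilon)/p)^{O(1)}$ subproblems. Thus, the duality gap no longer limits the attainable accuracy. If uniformly bounded agents interact through a smooth convex function of their average output, $\tau$ is bounded independently of their number, their dimensions, and $m$. For this class, a second algorithm is polynomial in $\tau$ when $m$ is fixed. Communication lower bounds show that the noise is needed and that, for unrestricted $m$, exponential growth in $\tau$ is unavoidable.

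## 1. Introduction

Fleets of electric vehicles, generators with on/off decisions, and production units sharing raw materials lead to problems of the form

$$\min_x\; F(x)=f_0(x_0)+\sum_{i=1}^N\left\{f_i(x_i)+c_i^\mathsf{T}x_i\right\}\quad\text{s.t.}\quad\begin{cases}\sum_{i=0}^N A_ix_i=b\\ x_i\in X_i,\quad i\in\{0,\dots,N\}.\end{cases}\tag{1.1}$$

Here, $b\in\mathbb R^m$, the sets $X_i\subseteq\mathbb R^{n_i}$ are compact, and the functions $f_i:X_i\to\mathbb R$ are bounded and lower semicontinuous. The optional agent $0$ collects the convex part of the problem, so $f_0$ and $X_0$ are convex. The other sets may be described by non-convex inequalities or integrality conditions. An important special case is the aggregative problem

$$\min_{x_i\in X_i}\;\sum_{i=1}^N\left\{f_i(x_i)+c_i^\mathsf{T}x_i\right\}+N\,\psi\Big(\frac1N\sum_{i=1}^NA_ix_i\Big),\tag{1.2}$$

where $\psi:\mathbb R^m\to\mathbb R$ is convex with an $L$-Lipschitz gradient.

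Houska, Frasch, and Diehl [13] developed ALADIN for smooth problems of the form (1.1). They argue that applications are often only weakly coupled and that an algorithm should profit from this by solving the decoupled non-convex problems. Their agents are allowed to solve these problems globally, but the guarantees concern local solutions only. Recent convergence results for variants of ALADIN, such as [11], obtain global optimality by assuming convexity. This leaves a natural question: if every agent can find its own global minimizer and the coupling is weak, can the agents jointly find the global minimizer?

One line of work on this question rests on the Shapley–Folkman lemma. It bounds the duality gap of (1.1) in terms of $m$ rather than $N$ [1, 19]. Under smoothness assumptions the gap becomes negligible as $N\to\infty$; see Wang [22], Bonnans et al. [3], and, most recently, Dey and Xu [9]. For a given instance, however, the guaranteed accuracy stops at a positive level that further iterations do not reduce. This is unavoidable in the worst case, because solving (1.2) exactly includes the subset sum problem for $m=1$ and any $L>0$.

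A second line of work assumes random data. In the smoothed model of Spielman and Teng [18], Beier and Vöcking [2] solve binary linear problems exactly whenever a pseudo-polynomial algorithm exists. Dey, Dubey, and Molinaro [8] prove that branch-and-bound is polynomial for random binary programs with fixed $m$. These results need no correction hypothesis, but they rely on discrete variables and linear objectives. For continuous problems, generic linear perturbations are known to induce quadratic growth [10], and Cortild and Cartis [7] study the smoothed complexity of local methods.

The present paper uses the smoothed model. All data are arbitrary, except that the vectors $c_i\sim\mathcal N(0,\sigma^2I)$ are independent. Nonzero means can be absorbed into $f_i$, and the algorithms only see the perturbed objectives. Gaussian measurement errors in a term $\|x_i-\eta_i\|^2$ produce a perturbation of this kind.

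**Outline of the Paper and Contributions**

Section 2 recalls price coordination and its limitations. Section 3 defines the coupling strength $\tau$, states the assumptions, and presents the algorithm. Section 4 describes two problem classes for which $\tau$ does not grow with $N$. Section 5 shows that a proximal term proportional to the *coupling* compensates for the duality gap, however non-convex the agents are.

Section 6 contains the main result, Theorem 4. Under the hypotheses of Section 3, Problem (1.1) is solved globally with an effort per agent that is exponential in $\tau$ only and polylogarithmic in $1/\epsilon$. The proof rests on a dimension-free inequality for randomly tilted functions, Lemma 2, which controls the set of near-optimal points at every scale. For small $\tau$, a single sequence of iterates already converges linearly to the global minimizer with probability $1-O(\tau)$ (Theorem 5).

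Section 7 gives a bound for (1.2) that is polynomial in $1/\sigma$ for fixed $m$. Section 8 proves lower bounds, and Section 9 discusses limitations.

**Notation**

We write $X=X_0\times\dots\times X_N$, $Ax=\sum_{i\ge0}A_ix_i$, $f(x)=\sum_{i\geq 0}f_i(x_i)$, and $d=n_1+\dots+n_N$. The feasible set $\mathcal F$ is assumed to be nonempty. A global minimizer is denoted by $x^*$, and $F^*=F(x^*)$. Unmarked norms are Euclidean or spectral, and $\|s\|_M^2=s^\mathsf{T}Ms$. The vector $\xi$ is standard Gaussian in $\mathbb R^d$, and $\gamma_t$ is the density of $t\xi$. The letter $C$ denotes absolute constants.

## 2. Review of Price Coordination with Proximal Terms

Given a price $\lambda\in\mathbb R^m$, a center $x_i$, and a scaling matrix $\Sigma_i$, the $i$th agent in ALADIN solves

$$\min_{y_i\in X_i}\;f_i(y_i)+c_i^\mathsf{T}y_i+\lambda^\mathsf{T}A_iy_i+\frac\rho2\|y_i-x_i\|^2_{\Sigma_i}.\tag{2.1}$$

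For $\rho=0$ this is dual decomposition. The analysis in [13] instead takes $\rho\Sigma_i$ large enough to dominate the negative curvature of the local problem. Neither choice is sufficient for global optimization.

**Example 2.1.** Consider minimizing $\frac12x_0^2+c_1x_1$ subject to $x_1-x_0=\frac12$, $|x_0|\le1$, and $x_1\in\{0,1\}$, with $0<|c_1|<\frac12$. For $\rho=0$ the optimal price is $-c_1$, and the duality gap is $\frac12(\frac12-|c_1|)^2>0$. No price produces feasible responses. For $\rho\Sigma_1\ge2$, both feasible points reproduce themselves at their prices $\lambda=\pm\frac12$, although only one is optimal. Both effects persist under small perturbations of $c_1$. ◇

The method below keeps the subproblems (2.1). It chooses $\Sigma_i$ according to the influence of agent $i$ on the price, and it moves the centers at random.

## 3. Distributed Global Optimization Algorithm

Fix a matrix $M\succ0$, which will measure the cost of removing a constraint violation. For $i\geq1$, choose positive definite matrices $\Sigma_i\succeq A_i^\mathsf{T}MA_i$, and let $X_i$ be contained in a ball of radius $R_i$. Define

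$$Sx=\big(\Sigma_1^{1/2}x_1,\dots,\Sigma_N^{1/2}x_N\big),\qquad D=2\Big(\sum_{i=1}^NR_i^2\|\Sigma_i\|\Big)^{1/2},\qquad \tau=\frac1\sigma\sum_{i=1}^NR_i\|\Sigma_i\|_F .$$

Then $\|S(x-x')\|\le D$ on $X$. The number $\tau$ is called the *coupling strength*. Informally, it counts the agents that are so close to a tie that their own effect on the price can change their decision.

**Assumption 1.** A number $K\ge\max\{2,d,D\}$ is known such that $|F(x)|\le K$ and $\|Ax-b\|_M\le K$ on $X$. Moreover, every $s$ with $\|s\|_M\le1/K$ equals $Ax-b$ for some $x\in\operatorname{conv}X$.

A point $x\in X$ is called *nearly balanced* if $\|Ax-b\|_M\le4D$ and if, for some $\lambda$, it minimizes $F(\cdot)+\lambda^\mathsf{T}A(\cdot)$ over $X$ up to an error of $25\sqrt d\,D^2$. A *correction* of $x$ is a vector $\delta$ with $x\pm\delta\in X$, $A(x+\delta)=b$, and

$$f(x+\delta)+f(x-\delta)-2f(x)\le\|Ax-b\|_M^2,\qquad\|S\delta\|\le\tfrac14\|Ax-b\|_M.\tag{3.1}$$

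**Assumption 2.** A routine is available that, in $O(1)$ communication rounds, returns a correction of a given point or reports failure. It does not fail at nearly balanced points.

The quantities $M,\Sigma_i,R_i,K$ are fixed before $c$ is drawn. Whether the assumptions hold may depend on $c$. In the theorems, "with probability at least $1-p$" means that the probability of the assumptions holding while the conclusion fails is at most $p$.

For a center $z\in\mathbb R^d$, let

$$P(x)=F(x)+8\|Sx-z\|^2,\qquad V(\lambda)=\min_{x\in X}\;P(x)+\lambda^\mathsf{T}(Ax-b).$$

Evaluating $V$ takes one communication round. Each agent $i\geq 1$ solves (2.1) globally with $\rho=16$ and center $\Sigma_i^{-1/2}z_i$, and agent $0$ minimizes $f_0(y_0)+\lambda^\mathsf{T}A_0y_0$. As in [13], subproblems are solved exactly and messages consist of real numbers.

---

**Algorithm 1: Coordination Step**

**Input:** A center $z$ and a tolerance $\zeta\in(0,1]$.

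1. Maximize $V$ to accuracy $\zeta$ over $\|\lambda\|_{M^{-1}}\le\Lambda=70K^4$ with the ellipsoid method. Let $x^1,\dots,x^T\in X$ be the agents' responses.
2. Find convex weights $\theta_1,\dots,\theta_T$ minimizing $\sum_j\theta_jP(x^j)+\Lambda\|\sum_j\theta_jAx^j-b\|_M$.
3. Each agent $i\ge1$ independently draws an index $j$ with probability $\theta_j$ and sets $\tilde x_i=x_i^j$. Set $\tilde x_0=\sum_j\theta_jx_0^j$.
4. If the correction routine returns $\delta$ for $\tilde x$, return $y=\tilde x+\delta\in\mathcal F$. Otherwise, report failure.

---

**Algorithm 2: Global Minimization with Random Centers**

**Input:** Any $x\in X$, an accuracy $0<\epsilon\le\min\{1,D^2\}$, and $p\in(0,1)$.

**Initialization:** Set $\mathcal L=\{x\}$ and

$$J=1+\lceil\log_2(D/\sqrt\epsilon)\rceil,\quad k=\tau+\log(4J/p),\quad Q=\lceil4k\exp(2^{22}k)\rceil,\quad\zeta=2^{-18}\epsilon .$$

**Repeat** for the stages $j=1,\dots,J$, with $r_j=2^{1-j}D$ and $t_j=r_j/(64\sqrt k)$:

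1. For every $x\in\mathcal L$, run Algorithm 1 for $Q$ independent centers $z=Sx+\frac{t_j}{32}\xi$. All runs proceed in parallel.
2. Discard the returned points whose objective exceeds the best value of this stage by more than $r_j^2/512$.
3. Replace $\mathcal L$ by a maximal subset of the remaining points with $\|S(y-y')\|>r_j/4$ for all distinct members. Abort if $\mathcal L$ is empty or $|\mathcal L|>e^{19k}$.

**Output:** The best point $\hat x$ of the last stage.

---

The numerical constants have been chosen to keep the proofs short. Objective values and squared distances are sums over the agents, so Steps 2 and 3 need $O(1)$ rounds.

## 4. Problems with Bounded Coupling Strength

**Example 4.1 (Aggregative problems).** Problem (1.2) has the form (1.1) with $f_0(x_0)=N\psi(x_0/N)$, $A_0=-I$, and $b=0$. Take $M=\frac LNI$. Let $X_0$ be a ball containing all points within $M$-distance $8D+1$ of $\sum_{i\geq1}A_iX_i$. Moving only $x_0$ then gives a correction whenever $\|Ax-b\|_M\le4D$. Hence, Assumption 2 and the last part of Assumption 1 hold automatically.

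Suppose that $\|A_i\|_F\le a$ and $R_i\le R$. Choosing $\Sigma_i$ as $A_i^\mathsf{T}MA_i$ plus a small multiple of the identity gives

$$\tau\le 2La^2R/\sigma .$$

This bound involves neither $N$, $m$, and $n_i$ nor any property of $f_1,\dots,f_N$. ◇

**Example 4.2 (Many smooth agents).** Suppose that there is no agent $0$, and that $\|A_i\|_F\le1$, $R_i\le R$, and $n_i\le n$. Call agent $i$ *free* at $x$ if $X_i$ contains the ball of radius $\eta$ around $x_i$ and $\nabla f_i$ is $\ell$-Lipschitz on that ball. For some $\beta>0$, set $\mu=\ell m/(\beta N)$ and $M=\mu I$, and choose $\Sigma_i$ with $\|\Sigma_i\|_F\le2\mu$.

A nearly balanced point then has a residual $s=Ax-b$ with $\|s\|\le12R\sqrt N$. For fixed $m,n,\ell,R,\beta$, its Lagrangian error per agent is $O(N^{-1/2})$. Assume that at all such points

$$G=\sum_{i\text{ free}}A_iA_i^\mathsf{T}\succeq\frac{\beta N}{m}I .$$

Set $\delta_i=-A_i^\mathsf{T}G^{-1}s$ for the free agents and $\delta_i=0$ for the others. This is the solution of an equality constrained QP of the kind used in ALADIN. It satisfies

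$$\ell\|\delta\|^2\le\|s\|_M^2,\qquad\|S\delta\|^2\le\frac{2m}{\beta N}\|s\|_M^2,\qquad\|\delta_i\|\le\frac{12Rm}{\beta\sqrt N}.$$

Thus, Assumption 2 holds once $N\ge\max\{32m/\beta,\,(12Rm/(\beta\eta))^2\}$, and

$$\tau\le2\ell Rm/(\beta\sigma).$$

All agents may be non-convex in this example. ◇

## 5. Analysis of the Coordination Step

From here on we take $M=I$, which amounts to replacing $(A,b)$ by $(M^{1/2}A,M^{1/2}b)$. In this section, $c$ is fixed.

We use the following standard fact [4, Section 2.2]. For a concave $K$-Lipschitz function on a ball of radius $\Lambda$ in $\mathbb R^m$, the ellipsoid method (bisection if $m=1$) queries a $\zeta$-optimal point within $O(m^2\log(2K\Lambda/\zeta))$ evaluations of the function and a supergradient. Consequently, $T=O(m^2\log(K/\zeta))$ in Algorithm 1.

Independent rounding and its variance estimate appear in [3]. The additional observation here is that the proximal term pays for this variance, so the only remaining error is of order $\zeta$.

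**Lemma 1.** *Let Assumptions 1 and 2 hold, and let $h=z-Sx^*$ satisfy $\|h\|\le\sqrt d\,D$. If Algorithm 1 returns $y$, put $g=F(y)-F^*$ and $v=S(y-x^*)$. If it fails, put $g=0$ and $v=0$. Then*

$$\mathbb E\big[g+3\|v\|^2-16\,h^\mathsf{T}v\big]\le7\zeta,\tag{5.1}$$

$$D^2\,\mathbb P(\text{failure})\le\mathbb E\|v\|^2+2\zeta.\tag{5.2}$$

*Proof.* The proof treats the prices, the rounding, and the correction in turn.

*Part 1.* On $X$ we have $\|Sx-z\|\le2\sqrt dD$ and hence $|P|\le33K^3$. Assumption 1 gives $V(\lambda)\le33K^3-\|\lambda\|/K$, while $V(0)\ge-33K^3$. Therefore, $V$ has a maximizer $\lambda_*$ with $\|\lambda_*\|\le\Lambda-1$. Define

$$e(x)=P(x)+\lambda_*^\mathsf{T}(Ax-b)-V(\lambda_*),$$

which is nonnegative on $X$.

The function $\hat V(\lambda)=\min_j\{P(x^j)+\lambda^\mathsf{T}(Ax^j-b)\}$ is concave and $K$-Lipschitz. It is consistent with all values and supergradients seen by the ellipsoid method. The guarantee of that method thus applies to $\hat V$, giving $\max_{\|\lambda\|\le\Lambda}\hat V(\lambda)\le V(\lambda_*)+\zeta$. By the minimax theorem, this maximum equals the optimal value in Step 2. Since $\|\lambda_*\|+1\le\Lambda$,

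$$\sum_j\theta_je(x^j)+\Big\|\sum_j\theta_jAx^j-b\Big\|\le\zeta .$$

The function $e$ is separable and convex in $x_0$. With $s=A\tilde x-b$, it follows that $\mathbb E\,e(\tilde x)\le\zeta$ and $\|\mathbb Es\|\le\zeta$.

*Part 2.* The term $8\|Sx-z\|^2$ varies over $X$ by at most $8D^2+16\|h\|D$. Hence, $\tilde x$ is nearly balanced whenever $\|s\|\le4D$ and $e(\tilde x)\le D^2$. Markov's inequality yields

$$D^2\,\mathbb P(\text{failure})\le\tfrac1{16}\mathbb E\|s\|^2+\zeta.\tag{5.3}$$

The agents draw independently and $A_i^\mathsf{T}A_i\preceq\Sigma_i$, so

$$\mathbb E\|s\|^2=\|\mathbb Es\|^2+\sum_{i=1}^N\mathbb E\|A_i(\tilde x_i-\mathbb E\tilde x_i)\|^2\le\zeta+\mathbb E\|S(\tilde x-x^*)\|^2 .$$

The quantity $\|S(\tilde x-x^*)\|^2$ is at most $D^2$ in case of failure. Otherwise, it is at most $2\|v\|^2+\frac18\|s\|^2$ by (3.1). Together with (5.3), this gives $\frac{13}{16}\mathbb E\|s\|^2\le2\mathbb E\|v\|^2+2\zeta$, and therefore

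$$\mathbb E\|s\|^2\le\tfrac52\big(\mathbb E\|v\|^2+\zeta\big).\tag{5.4}$$

Substituting (5.4) into (5.3) proves (5.2).

*Part 3.* Suppose that a correction is returned. Both $y$ and $x^*$ are feasible, and $e\ge0$ at $x^*$ and at $\tilde x-\delta$. Thus,

$$g+8\|v\|^2-16h^\mathsf{T}v=P(y)-P(x^*)\le e(\tilde x+\delta)+e(\tilde x-\delta)\le2e(\tilde x)+2\|s\|^2 .$$

The last step uses (3.1) and the fact that the proximal term has second difference $16\|S\delta\|^2\le\|s\|^2$. In case of failure, the left side is zero and the right side is nonnegative. Taking expectations and using (5.4) proves (5.1). □

## 6. Global Convergence Analysis

It remains to find centers close to $Sx^*$. The dimension $d$ is too large for a grid search. The next lemma shows that, because of the noise, this search behaves as if the dimension were $\tau$. For $t>0$, define

$$Z(t)=\int_{\mathbb R^d}\;\max_{x\in\mathcal F}\;e^{-(F(x)-F^*)/t^2}\,\gamma_t(z-Sx)\;dz .$$

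This is a soft count of the $t^2$-optimal points that can be distinguished at resolution $t$.

Let $\Sigma=\operatorname{diag}(\Sigma_1,\dots,\Sigma_N)$ and $u=\Sigma^{-1/2}c$, so that $F(x)=f(x)+u^\mathsf{T}Sx$. Let $\pi$ be the density of $u$. The symmetric convex set

$$\mathcal T=\{(\Sigma_ia_i/\sigma)_{i=1}^N:\|a_i\|\le R_i\}$$

satisfies $\max_{q\in\mathcal T}\|q\|\le\tau$ and $\mathbb E\max_{q\in\mathcal T}\xi^\mathsf{T}q\le\tau$. Moreover, $\operatorname{conv}(S\mathcal F)\subseteq\bar y+\sigma\Sigma^{-1/2}\mathcal T$ for a fixed vector $\bar y$. We use McMullen's inequality for the Wills functional [16] in Vitale's form [20]: every compact set $\mathcal T\subseteq\mathbb R^d$ satisfies

$$\mathbb E\exp\Big(\max_{q\in\mathcal T}\big\{\xi^\mathsf{T}q-\tfrac12\|q\|^2\big\}\Big)\le\exp\Big(\mathbb E\max_{q\in\mathcal T}\xi^\mathsf{T}q\Big).\tag{6.1}$$

**Lemma 2.** *For every $t>0$, the expectation of $Z(t)$ over $c$ is at most $e^\tau$.*

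*Proof.* The function $\varphi(u)=\min_{x\in\mathcal F}\{f(x)+u^\mathsf{T}Sx\}$ is concave, and its supergradients lie in $\operatorname{conv}(S\mathcal F)$. For $w\in\mathbb R^d$, let $\hat u$ be the maximizer of $\varphi(\cdot)-\frac12\|\cdot-w\|^2$. Then $y(w)=\hat u-w$ is a supergradient of $\varphi$ at $\hat u$ and depends continuously on $w$. For all $x\in\mathcal F$,

$$F(x)\ge\varphi(\hat u)+(u-\hat u)^\mathsf{T}Sx,\qquad F^*=\varphi(u)\le\varphi(\hat u)+(u-\hat u)^\mathsf{T}y(w).$$

Given $z$, choose $w=u-z$ and put $a=u-\hat u=z-y(w)$. Subtracting the two inequalities gives $F(x)-F^*\ge a^\mathsf{T}(Sx-z)+\|a\|^2$. Completing the square yields

$$F(x)-F^*+\tfrac12\|Sx-z\|^2\ge\tfrac12\|a\|^2.\tag{6.2}$$

The integrand of $Z(t)$ is therefore at most $\gamma_t(z-y(u-z))$. Now substitute $w=u-z$ for $u$, and then $a=z-y(w)$ for $z$. Both substitutions are translations in the variable being replaced, so Tonelli's theorem gives

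$$\mathbb E\,Z(t)\le\int\gamma_t(a)\int\pi\big(w+a+y(w)\big)\,dw\,da\le\int\max_{y\in\operatorname{conv}(S\mathcal F)}\pi(w+y)\,dw\le\int\max_{q\in\mathcal T}\gamma_1(w-q)\,dw .$$

The last integral is the left side of (6.1) and is at most $e^\tau$. □

Inequality (6.2) is a variant of Carlier's Fenchel–Young inequality with a remainder [6]. Mourtada [17] relates the Wills functional of a fixed set to its covering numbers and local Gaussian widths, and $Z(t)$ is used in the same two ways below. For the second use, define

$$\Omega_t(\xi)=\max_{x\in\mathcal F}\Big\{t\,\xi^\mathsf{T}S(x-x^*)-\big(F(x)-F^*\big)-\tfrac12\|S(x-x^*)\|^2\Big\}\ge0 .$$

The substitution $z=Sx^*+t\xi$ shows that $Z(t)=\mathbb E_\xi\exp(\Omega_t(\xi)/t^2)$. By Jensen's inequality,

$$\mathbb E_\xi\,\Omega_t(\xi)\le t^2\log Z(t).\tag{6.3}$$

The next lemma converts objective accuracy into distance. Its proof is a Gaussian version of the Alexandrov–Bakelman–Pucci contact set argument [5].

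**Lemma 3.** *For every $\alpha>0$, with probability at least $1-2\alpha\tau$,*

$$F(x)-F^*\ge\frac\alpha2\|S(x-x^*)\|^2\qquad\text{for all }x\in\mathcal F.\tag{6.4}$$

*Proof.* Choose a Borel measurable minimizer $x(w)$ of $f(x)+w^\mathsf{T}Sx-\frac\alpha2\|Sx-\bar y\|^2$ over $\mathcal F$. Put $y(w)=Sx(w)-\bar y$ and $U(w)=w-\alpha y(w)$. If $u=U(w)$, this objective differs by a constant from $F(x)-\frac\alpha2\|S(x-x(w))\|^2$. Hence, (6.4) holds with $x(w)$ in place of $x^*$, which also forces $Sx^*=Sx(w)$.

Comparing the minimizers for two parameters gives $(w-w')^\mathsf{T}(y(w)-y(w'))\le0$. Thus, $U$ is injective with a $1$-Lipschitz inverse and does not decrease Lebesgue measure. It follows that

$$\mathbb P\big(u\in U(\mathbb R^d)\big)\ge\int\pi(U(w))\,dw=\mathbb E\exp\Big(\alpha\xi^\mathsf{T}q-\frac{\alpha^2}2\|q\|^2\Big),$$

where $\xi=\Sigma^{1/2}w/\sigma$ and $q=\Sigma^{1/2}y(w)/\sigma\in\mathcal T$. By Jensen's inequality, the right side is at least $\exp(-\alpha\tau-\frac12\alpha^2\tau^2)\ge1-2\alpha\tau$. □

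**Theorem 4.** *Let the $c_i\sim\mathcal N(0,\sigma^2I)$ be independent, let Assumptions 1 and 2 hold, and let the local subproblems be solved globally. Algorithm 2 uses $O(m^2\log^2(K/\epsilon))$ communication rounds, in each of which every agent solves at most $(4Je^\tau/p)^C$ subproblems. With probability at least $1-p$, its output is feasible and satisfies*

$$F(\hat x)\le F^*+\epsilon,\qquad\|S(\hat x-x^*)\|^2\le8\tau\epsilon/p .$$

*Proof.* There are $J=O(\log(K/\epsilon))$ stages. Each consists of at most $e^{19k}Q\le e^{Ck}$ parallel runs of Algorithm 1, which proves the complexity bounds.

The numbers $t_j$ do not depend on $c$. By Lemma 2 and Markov's inequality, $Z(t_j)\le e^k$ for all $j$, except with probability $p/4$. Fix such a $c$. We show by induction that stage $j$ starts with a point $x\in\mathcal L$ satisfying $\|S(x-x^*)\|\le r_j$. This is true for $j=1$.

Write $r=r_j$ and $t=t_j$. Call a run of Algorithm 1 *successful* if it returns a point with

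$$g+\|v\|^2\le8kt^2=r^2/512 .$$

The induction step has three parts.

*Part 1.* First consider the ideal center $z=Sx^*+\frac t{32}\xi$. By Markov's inequality, it violates the hypothesis of Lemma 1 with probability at most $(t/32D)^2\le\frac14$. The definition of $\Omega_t$ gives

$$16h^\mathsf{T}v=\tfrac t2\,\xi^\mathsf{T}v\le\tfrac12\Omega_t(\xi)+\tfrac12g+\tfrac14\|v\|^2 .$$

When Lemma 1 applies, (5.1) therefore implies $\mathbb E[g+2\|v\|^2\mid\xi]\le\Omega_t(\xi)+14\zeta$. Combining this with (5.2) yields

$$\mathbb E\big[g+\|v\|^2+D^2\mathbf 1_{\text{failure}}\;\big|\;\xi\big]\le\Omega_t(\xi)+16\zeta .$$

Since $r^2\ge\epsilon/4$, we have $16\zeta\le kt^2$. By (6.3), the right side has mean at most $2kt^2$. Also, $D^2>8kt^2$. Markov's inequality now shows that the ideal run is successful with probability at least $1-\frac14-\frac14=\frac12$.

*Part 2.* The actual center has mean $Sx$ instead of $Sx^*$. The likelihood ratio of the two Gaussian distributions has second moment

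$$\exp\big(\|S(x-x^*)\|^2/(t/32)^2\big)\le\exp(2^{22}k).$$

By the Cauchy–Schwarz inequality, each actual run from $x$ is successful with probability at least $\frac14\exp(-2^{22}k)$. Hence, one of the $Q$ runs is successful, except with probability $e^{-k}\le p/(4J)$.

A successful point survives Step 2 and has $\|v\|\le r/4$. By maximality in Step 3, the new list contains a point within $r/4$ of it, and thus within $r/2=r_{j+1}$ of $x^*$.

*Part 3.* It remains to exclude an abort due to a long list. After a successful run, every point in the new list satisfies $F\le F^*+16kt^2$. Suppose that the list has more than $e^{19k}$ points. Select $\nu=\lfloor e^{19k}\rfloor$ of them and consider the Voronoi cells of their images under $S$.

These images are more than $r/4$ apart. A Gaussian with covariance $t^2I$ centered at one of them crosses any given bisector of its cell with probability at most $e^{-r^2/(128t^2)}=e^{-32k}$. Integrating over the cells gives

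$$Z(t)\ge e^{-16k}\,\nu\,(1-\nu e^{-32k})\ge\tfrac14e^{3k}>e^k,$$

because $k\ge1$. This contradiction completes the induction.

Altogether, all stages have a successful run, except with probability $p/2$. The last stage gives $F(\hat x)-F^*\le r_J^2\le\epsilon$. Lemma 3 with $\alpha=p/(4\tau)$ gives the distance bound, except with a further probability of $p/2$. □

In Example 4.1 with fixed $L,a,R,\sigma,p$, the number of subproblems per agent is $m^2\log^{O(1)}(K/\epsilon)$. In Example 4.2 with fixed $\ell,R,\beta,\sigma,p$, it is $2^{O(m)}\log^{O(1)}(K/\epsilon)$. In both cases, $N$ enters only through $\log K$.

For small $\tau$, neither the list nor the random centers are needed.

**Theorem 5.** *Under the hypotheses of Theorem 4, start at any $x^{(0)}\in X$. Let $x^{(j+1)}$ be the output of Algorithm 1 for $z=Sx^{(j)}$, with $x^{(j+1)}=x^{(j)}$ in case of failure. With probability at least $1-512\tau$ over $c$,*

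$$\mathbb E\big[\|S(x^{(j)}-x^*)\|^2\;\big|\;c\big]\le32^{-j}D^2+4\zeta\qquad\text{for all }j .$$

*Proof.* By Lemma 3 with $\alpha=256$, we may assume that $g\ge128\|v\|^2$. Condition on $x^{(j)}$ and put $h=S(x^{(j)}-x^*)$. Then $\|h\|\le D$ and

$$16h^\mathsf{T}v\le\|h\|^2+64\|v\|^2\le\|h\|^2+g/2 .$$

Inequality (5.1) gives $\mathbb Eg\le2\|h\|^2+14\zeta$, so $\mathbb E\|v\|^2\le(\|h\|^2+7\zeta)/64$. By (5.2), the next squared distance has mean at most $2\mathbb E\|v\|^2+2\zeta\le\|h\|^2/32+3\zeta$. Iterating this inequality proves the claim. □

## 7. Small Noise and Few Coupling Constraints

The bound in Theorem 4 is exponential in $1/\sigma$. This section shows that for (1.2) with fixed $m$, a polynomial dependence is possible. The setting is that of Example 4.1. The key fact is that a near-optimal point is close to $x^*$ even when the distances of all $N$ agents are added up.

**Lemma 6.** *For Problem (1.2), suppose that $Z(t)\le e^k$ and that (6.4) holds with $\alpha\le\frac12$. Then every feasible $x$ with $F(x)\le F^*+t^2$ satisfies*

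$$\sum_{i=1}^N\|A_i(x_i-x_i^*)\|\le3\,(k+1/\alpha)\,t .$$

*Proof.* Put $v=S(x-x^*)$, so that $\|v\|^2\le2t^2/\alpha$. Let $y_i=x_i$ if $\xi_i^\mathsf{T}v_i>0$ and $y_i=x_i^*$ otherwise, and set $y_0=\sum_{i\ge1}A_iy_i$. The point $y$ is feasible, and the agents' choices are independent fair coin flips.

After the normalization $M=I$, the function $f_0$ is convex with a $1$-Lipschitz gradient. Hence, $\mathbb EF(y)-F^*\le\frac12t^2+\frac18\|v\|^2$. Furthermore,

$$\mathbb E\|S(y-x^*)\|^2=\tfrac12\|v\|^2,\qquad\mathbb E\,\xi^\mathsf{T}S(y-x^*)=\frac1{\sqrt{2\pi}}\sum_i\|v_i\| .$$

Inserting $y$ into the definition of $\Omega_t$ and using (6.3) gives

$$\frac t{\sqrt{2\pi}}\sum_i\|v_i\|\le kt^2+\tfrac12t^2+\tfrac38\|v\|^2\le(k+1/\alpha)\,t^2 .$$

The claim follows from $\|A_i(x_i-x_i^*)\|\le\|v_i\|$. □

The algorithm below combines this estimate with two classical techniques: trimmed dynamic programming [14] and scaling based on proximity [12].

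**Theorem 7.** *Consider (1.2) with Gaussian costs and Assumption 1, and let $\epsilon,p\in(0,1)$. Suppose that each agent can solve (2.1) globally with $\rho=0$ and with $A_iy_i$ restricted to a given closed ball. Put $J=\lceil\log_2(2K/\epsilon)\rceil$. With probability at least $1-p$, an $\epsilon$-optimal point can be found in $O(J\log2N)$ rounds on a binary tree. Each agent solves at most $JW$ subproblems, and each tree node examines at most $JW^2$ candidates, where*

$$W=\Big(C\Big(\frac{1+\tau}p+\log J\Big)^2\log2N\Big)^{m+1}.$$

*Proof.* Set $k=\tau+\log(4J/p)$, $\alpha=p/(4+4\tau)$, and $\Xi=3(k+1/\alpha)$. By Lemmas 2 and 3, with probability at least $1-p$, Lemma 6 applies for all $t^2=2^{1-j}K$ with $0\le j<J$. Any feasible point is $2K$-optimal. It therefore suffices to turn a $t^2$-optimal point $x$ into a $\frac12t^2$-optimal point.

Place the agents at the leaves of a binary tree of height $H=\lceil\log_2N\rceil$. Set

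$$\lambda=\nabla f_0(x_0),\qquad\varrho=\Xi t,\qquad\eta=\frac1{16(H+1)\Xi^2}.$$

For a choice $(y_i)_{i\in I}$ of a set $I$ of agents, define its *displacement* and *cost* as

$$\sum_{i\in I}A_i(y_i-x_i)\qquad\text{and}\qquad\sum_{i\in I}\big\{f_i(y_i)+c_i^\mathsf{T}y_i+\lambda^\mathsf{T}A_iy_i\big\}.$$

Cover $\{\|s\|\le3\varrho\}$ by closed balls so that each $s$ lies in a ball of diameter at most $\eta(\|s\|+\varrho/N)$. Treating dyadic shells separately, $(C/\eta)^m\log2N\le W$ balls suffice.

For every ball, each leaf stores its cheapest choice with displacement in that ball, if one exists. Each inner node combines all pairs of entries of its children and again keeps a cheapest one per ball. The root returns the entry with the smallest value of $F$.

Let $I$ be the set of leaves below a node of height $l$, and put

$$w_I=\sum_{i\in I}\big(\|A_i(x_i^*-x_i)\|+\varrho/N\big)\le2\varrho .$$

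We claim that this node stores an entry that costs no more than $(x_i^*)_{i\in I}$ and whose displacement differs from that of $(x_i^*)_{i\in I}$ by at most $((1+\eta)^{l+1}-1)w_I$.

To see this, take $x_i^*$ itself at a leaf. At an inner node, combine the two entries given by induction. This candidate satisfies the cost bound and has displacement error at most $((1+\eta)^l-1)w_I$. Its displacement $s$ thus satisfies $\|s\|+\varrho/N\le(1+\eta)^lw_I\le3\varrho$. The entry stored for its ball is no more expensive and lies within $\eta(1+\eta)^lw_I$ of it. This proves the claim.

At the root, the displacement error is at most $4\eta(H+1)\varrho=\varrho/(4\Xi^2)$. Up to a constant, $F$ equals the cost plus $f_0(x_0+s)-\lambda^\mathsf{T}s$. The gradient of the latter term has norm at most $\|s\|$, which is at most $2\varrho$ on the segment between the two displacements. Hence, the entry is suboptimal by at most $\varrho^2/(2\Xi^2)=t^2/2$. □

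## 8. Communication Lower Bounds

The following bounds apply to all randomized protocols, with unlimited local computation, and count transmitted bits. They concern the instances

$$\min_{x_1\in X_1,\;x_2\in X_2}\;c_1^\mathsf{T}x_1+c_2^\mathsf{T}x_2+\frac\mu2\|x_1-x_2\|^2\tag{8.1}$$

of (1.2), where $X_i$ is a finite subset of the unit ball of $\mathbb R^m$ known only to agent $i$. With $R_i=1$ and $\Sigma_i=\mu I$, we have $\tau=2\mu\sqrt m/\sigma$.

We use the following theorem of Kalyanasundaram and Schnitger [15]. Deciding with success probability $2/3$ whether two privately held subsets of an $n$-element set intersect requires $\Omega(n)$ bits.

**Theorem 8.** *Consider a protocol that, for all $X_1$ and $X_2$, finds an $\epsilon$-optimal point of (8.1) with probability at least $0.9$.*

*(a) Let $\sigma=\epsilon=1$ and $\tau\ge800m$. The protocol needs $\Omega\big((\tau/(200m))^{m/2}\big)$ bits in the worst case. For $\tau=800m$, this is $\Omega(2^{\tau/800})$.*

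*(b) Without noise, the protocol needs $\Omega(\sqrt{\mu/\epsilon})$ bits as $\epsilon\to0$, even for $m=1$ and any fixed $\mu>0$.*

*Proof.* For (a), put $a=\sqrt{200m/\tau}$, so that $\mu a^2=100\sqrt m$. By a volume comparison, the unit ball contains a set $\mathcal C$ of at least $a^{-m}$ points with mutual distances at least $a$. Let $X_1,X_2\subseteq\mathcal C$ be nonempty. The agents can generate the $c_i$ themselves.

By Markov's inequality, $\|c_1\|+\|c_2\|\le20\sqrt m$ with probability at least $0.9$. In this event, a pair with $x_1=x_2$ costs at most $20\sqrt m$, and any other pair costs at least $30\sqrt m$. Thus, a $1$-optimal pair satisfies $x_1=x_2$ exactly when $X_1$ and $X_2$ intersect. Testing this equality takes $O(\log|\mathcal C|)$ further bits. The protocol therefore decides intersection with probability at least $0.8$.

For (b), use the same reduction with $c=0$ and a grid $\mathcal C\subseteq[-1,1]$ of spacing $2\sqrt{\epsilon/\mu}$. Distinct points then cost at least $2\epsilon$. □

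## 9. Conclusions

With Gaussian noise in the costs, globally solvable subproblems, and a quadratic correction property, price coordination finds the global minimizer of (1.1) to any accuracy in $O(m^2\log^2(K/\epsilon))$ rounds. The effort per agent is exponential only in the coupling strength $\tau$. For aggregative problems with fixed $m$, a polynomial dependence on $\tau$ is possible. Theorem 8 shows that both types of growth are necessary for protocols with finite messages, and that the logarithmic dependence on the accuracy is lost without noise.

The results have limits. Algorithm 2 is related to basin hopping [21], but its constants make it a complexity result rather than a practical method. The guarantees are probabilistic and provide no optimality certificate, and the upper bounds do not account for finite precision. Finally, $\tau$ sums over all agents. It grows linearly with $N$ in networks whose links have a fixed strength, such as the sensor ring in [13]. Whether a bound on the coupling strength of each individual agent suffices in such networks is not settled here.
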